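\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\OP}{O_{\mathbb P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title[The Blip Spectrum of Checkerboard Ensembles Under Polynomial Operations]{The Blip Spectrum of Checkerboard Ensembles Under the $\ell$-Anticommutator and Other Polynomial Operations}
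\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The anticommutator of two checkerboard matrices can have outlying eigenvalues, or blips, of two different orders. We ask what determines the orders, multiplicities and signs of the blips when more matrices are multiplied. We answer this for every fixed real symmetric homogeneous noncommutative polynomial in independent $N\times N$ checkerboard or Wigner matrices, with fixed weights, fixed periods dividing $N$, and entries having all moments. In degree $\ell$, the blips of order $N^{(\ell+s)/2}$ correspond to the Jordan blocks of size $s+1$ of an explicit nilpotent operator, and we find their joint limit law. For a fully symmetrized polynomial and a common period, the blocks are those of a linear form acting on an apolar algebra, and the blips detect the Hodge--Riemann relations for a derivative of the polynomial. In particular, the $\ell$-anticommutator of $k$-checkerboard matrices has $k\big(\binom{\ell}{d}-\binom{\ell}{d-1}\big)$ blips of order $N^{\ell-d}$ and sign $(-1)^d$ for each $0\le d<\ell/2$, and no others. We compute their positions and, for $d\ge1$, their fluctuations. We also count the blips of the $\ell$-anticommutator for pairwise coprime periods, where for $\ell\ge3$ the smallest blip regime is random at leading order.
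\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}
A Wigner matrix whose entries have a nonzero mean has one eigenvalue of order $N$, while all the others are $O(\sqrt N)$ \cite{FK}. The $k$-checkerboard matrices of Burkhardt et al.\ \cite{split} have $k$ such eigenvalues, called blips. Motivated by quantization, Bruda et al.\ \cite{source} studied the anticommutator $AB+BA$ of several ensembles. For two checkerboard matrices with coprime periods they found, partly on the basis of simulations, a bulk of order $N$ and blips of the two orders $N^{3/2}$ and $N^2$. They also introduced the \textbf{$\ell$-anticommutator}
\begin{equation}
\{A_1,\dots,A_\ell\}\ :=\ \sum_{\pi\in S_\ell}A_{\pi(1)}\cdots A_{\pi(\ell)},
\end{equation}
which they studied for the Gaussian orthogonal ensemble (GOE), where there are no blips.

It is natural to ask what the $\ell$-anticommutator does to blips. Splitting each factor into its mean and its noise produces terms of every order $N^{(\ell+s)/2}$ with $0\le s\le\ell$, but the sizes of these terms are a poor guide to the spectrum. Table \ref{tab} gives the answer for five $2$-checkerboard matrices. Every second order is missing, and the signs alternate. The multiplicities are twice $1,4,5$, the dimensions of the primitive cohomology groups of $(\mathbb{CP}^1)^5$, and the signs are those of the Hodge--Riemann relations. We show that this is an instance of a general correspondence between blips and Jordan blocks.

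\begin{table}[ht]
\centering
\caption{The blips of the $5$-anticommutator of $2$-checkerboard matrices, from Theorem \ref{thm:equal}. The bulk is $\OP(N^{5/2})$.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Order & $N^5$ & $N^{9/2}$ & $N^4$ & $N^{7/2}$ & $N^3$\\ \hline
Number of blips & $2$ & $0$ & $8$ & $0$ & $10$\\ \hline
Leading coefficient & $15/4$ & & $-3/8$ & & $1/4$\\ \hline
\end{tabular}
\end{table}

Outliers of polynomials in random matrices were located by Belinschi, Bercovici and Capitaine \cite{BBC}, and their fluctuations were studied in \cite{Cap}. In those works the spikes have the same order as the noise, so only one scale occurs. Collins, Hasebe and Sakuma \cite{CHS} and Arizmendi and Celestino \cite{AC} found the limiting eigenvalues of polynomial models with discrete spectrum. Collins et al.\ \cite{CFHLS} found the corrections to such limits for Haar unitary and finite rank matrices when the limits are simple, and treated examples with multiple limits. In our problem, normalizing by the largest scale collapses all the lower regimes to a multiple eigenvalue at zero, and the task is to resolve that eigenvalue. For deterministic analytic families of symmetric matrices, Usevich and Barthelm\'e \cite{UB} do this by successive Schur complements. Here random terms of relative size $N^{-1/2}$ also enter, and they can change the orders of the blips (Example \ref{ex}). To our knowledge, neither the description of all the regimes nor their connection with Lefschetz theory has appeared before.

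Several of our tools are classical. We use the minimal realization of a noncommutative polynomial \cite{Sch,HMV}, which is a form of the linearization trick of random matrix theory (see \cite{BBC,EKN}). The forms in Definition \ref{def:jordan} encode the sign characteristic of \cite{GLR}. For apolar algebras, the spaces carrying them are the central simple modules of Harima and Watanabe \cite{HW}; see also \cite{IMM}.

\subsection{Preliminaries}

\begin{definition}\label{def:ens}
Throughout, $A_1,\dots,A_n$ are independent real symmetric $N\times N$ matrices whose entries are independent up to symmetry. The laws of the entries do not depend on $N$ and have all moments. Each $A_i$ has a fixed \textbf{period} $k_i$ and \textbf{weight} $w_i\in\R$, and is of one of two kinds.
\begin{enumerate}
\item A \textbf{$(k_i,w_i)$-checkerboard matrix} has $k_i\ge2$. Its $(x,x')$ entry is $w_i$ if $x\equiv x'\pmod{k_i}$, and its other entries are identically distributed with mean $0$ and variance $1$. We put $\sigma_i^2=1-1/k_i$. A $k$-checkerboard matrix is a $(k,1)$-checkerboard matrix.
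\item A \textbf{Wigner matrix} has $k_i=1$, and all its entries have mean $w_i$. The off-diagonal entries share a law of variance $1$, and the diagonal entries share a law. We put $\sigma_i^2=1$. The GOE is an example with $w_i=0$.
\end{enumerate}
We set $L=\operatorname{lcm}(k_1,\dots,k_n)$ and let $N\to\infty$ through multiples of $L$.
\end{definition}

For a word $u=i_1\cdots i_r$ in the letters $1,\dots,n$, write $|u|=r$, $u^*=i_r\cdots i_1$ and $x_u=x_{i_1}\cdots x_{i_r}$. We fix a nonzero noncommutative polynomial
\begin{equation}\label{eq:P}
P\ =\ \sum_{|u|=\ell}P_ux_u,\qquad P_u=P_{u^*}\in\R,\quad \ell\ge1,
\end{equation}
and study the symmetric matrix $P(A)=P(A_1,\dots,A_n)$.

\begin{remark}
We write $Y_N=\OP(a_N)$ if $Y_N/a_N$ is bounded in probability, and say that $Y_N$ has \textbf{order} $a_N$ if $a_N/Y_N$ is bounded in probability as well. Assertions about the eigenvalues are understood to hold with probability tending to $1$.
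\end{remark}

\begin{definition}
For $1\le s\le\ell$, a \textbf{blip of level $s$} is an eigenvalue of $P(A)$ of order $N^{(\ell+s)/2}$. The \textbf{bulk} consists of the eigenvalues that are $\OP(N^{\ell/2})$.
\end{definition}

\begin{definition}\label{def:jordan}
Let $T$ be a nilpotent operator on a finite-dimensional real vector space, self-adjoint for a nondegenerate symmetric form $[\cdot,\cdot]$. Put $\cK_s=\ker T^{s+1}+\im T$ for $s\ge-1$. For $s\ge0$, the \textbf{Jordan quotient} $U_s$ and its form are
\begin{equation}
U_s\ =\ \cK_s/\cK_{s-1},\qquad b_s(f,g)\ =\ [f,T^sg]\quad\text{for } f,g\in\ker T^{s+1}.
\end{equation}
The dimension of $U_s$ is the number of Jordan blocks of size $s+1$. By Lemma \ref{lem:form}, $b_s$ is a well-defined nondegenerate symmetric form on $U_s$. If the space also has a Euclidean norm, the \textbf{eigenvalues of $b_s$} are taken with respect to the quotient norm on $U_s$.
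\end{definition}

\begin{definition}
Let $p$ be a nonzero real form of degree $\ell$ in $n$ commuting variables. Its \textbf{symmetrization} is the polynomial \eqref{eq:P} with $P_u=\partial_{i_1}\cdots\partial_{i_\ell}p$. This is $\ell!$ times the Weyl ordering of $p$, and for $p=x_1\cdots x_\ell$ it is the $\ell$-anticommutator. The \textbf{apolar algebra} of $p$ is
\begin{equation}
\cA_p\ =\ \R[y_1,\dots,y_n]/\{f: f(\partial)p=0\}.
\end{equation}
It carries the functional $\int f=(f(\partial)p)(0)$ and the nondegenerate form $\int fg$. For a linear form $\mu\in\cA_p$, let $U_s(\mu)$ be the Jordan quotient of multiplication by $\mu$, and let $\nu_s^+(\mu)$ and $\nu_s^-(\mu)$ be the numbers of positive and negative squares of its form $\int\mu^sfg$.

The pair $(p,\mu)$ satisfies the \textbf{Hodge--Riemann relations} if $(-1)^d\int\mu^{\ell-2d}f^2>0$ for every $0\le d\le\ell/2$ and every nonzero homogeneous $f\in\cA_p$ of degree $d$ with $\mu^{\ell-2d+1}f=0$.
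\end{definition}

\subsection{Results}
We first construct the operator that governs the blips of an arbitrary $P$. One ingredient comes from the noise. Let $X_i=(A_i-\E A_i)/\sqrt N$, and let $E$ be the $N\times L$ matrix whose columns are the indicators of the residue classes modulo $L$, scaled to unit length. Then $\E A_i=NEM_iE^\top$, where $M_i$ is $w_i/k_i$ times the orthogonal projection of $\R^L$ onto its $k_i$-periodic vectors.

\begin{definition}
Let $\tau(u)$ be the sum over the non-crossing pairings of the positions of $u$ that match equal letters, with a factor $\sigma_i^2$ for each pair of letters $i$. The \textbf{compressed noise} $\Gamma_N$ is the family of $L\times L$ matrices
\begin{equation}
\Gamma_N(u)\ =\ \sqrt N\,\big(E^\top X_uE-\tau(u)I\big),\qquad 1\le|u|\le2\ell.
\end{equation}
Call $(i_1\cdots i_r,a,b)$ \textbf{admissible} if there are residues $a=a_0,a_1,\dots,a_r=b$ modulo $L$ such that $a_{j-1}\not\equiv a_j\pmod{k_{i_j}}$ whenever $k_{i_j}\ge2$. Let $\cS$ be the real vector space of all families $(\Gamma(u))_{1\le|u|\le2\ell}$ such that $\Gamma(u^*)=\Gamma(u)^\top$, and $\Gamma(u)_{ab}=0$ unless $(u,a,b)$ is admissible.
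\end{definition}

We show in Appendix \ref{app:clt} that $\Gamma_N\in\cS$, and that $\Gamma_N$ converges in law to a Gaussian vector $\Gamma_\infty$ with a positive density on $\cS$. The other ingredient comes from the polynomial.

\begin{definition}\label{def:T}
On the free algebra $\R\langle y_1,\dots,y_n\rangle$, put $\int y_u=P_u$ if $|u|=\ell$ and $\int y_u=0$ otherwise. Let $\cV$ be the quotient by the radical of the symmetric form $\langle f,g\rangle=\int f^*g$, where $y_u^*=y_{u^*}$. The space $\cV$ is graded in degrees $0,\dots,\ell$, and left multiplication by $y_i$ is a self-adjoint operator on it that raises the degree by one. Extend the form to $\cW=\cV\otimes\R^L$ using the dot product of $\R^L$. For $\Gamma\in\cS$, define self-adjoint operators on $\cW$ by
\begin{equation}
M=\sum_iy_i\otimes M_i,\qquad C=\sum_{0\le|u|\le\ell}\tau(u)\,y_u\otimes I,\qquad \Gamma=\sum_{1\le|u|\le\ell}y_u\otimes\Gamma(u).
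\end{equation}
The \textbf{blip operator} is
\begin{equation}
T(\Gamma)\ =\ CM(1-\Gamma M)^{-1}.
\end{equation}
It is a polynomial in $\Gamma$, satisfies $T^{\ell+1}=0$, and is self-adjoint for $[f,g]=\langle f,C^{-1}g\rangle$. Finally, write the elements of $\cV$ as columns in any basis, and give $\cW$ the Euclidean norm
\begin{equation}\label{eq:G}
|f|^2\ =\ f^\top G^{-1}f,\qquad G\ =\ \sum_{|u|,|u'|\le\ell}\tau(uu'^*)\,y_uy_{u'}^\top\otimes I.
\end{equation}
We give $\cV$ the norm defined in the same way without the factor $I$. Let $\Lambda_s(\Gamma)$ be the increasing list of the eigenvalues of the form $b_s$ of $T(\Gamma)$.
\end{definition}

The matrix $G$ is positive definite. Indeed, the $y_u$ span $\cV$, and $(\tau(uu'^*))$ is the Gram matrix of the monomials in free semicircular elements of variances $\sigma_i^2$. These monomials are linearly independent, because their images of the vacuum vector are triangular in the word basis of the full Fock space \cite{NS}.

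\begin{theorem}\label{thm:main}
Let $A_1,\dots,A_n$ be as in Definition \ref{def:ens} and let $P$ be as in \eqref{eq:P}. Let $\nu_s$ be the number of Jordan blocks of size $s+1$ of $T(\Gamma)$ for generic $\Gamma\in\cS$. Then $P(A)$ has exactly $\nu_s$ blips of level $s$ for $1\le s\le\ell$, and all its other eigenvalues lie in the bulk. The blips of level $s$ are
\begin{equation}
N^{(\ell+s)/2}\big(\theta+\OP(N^{-1/2})\big),\qquad\theta\in\Lambda_s(\Gamma_N).
\end{equation}
After division by $N^{(\ell+s)/2}$, they converge in law to $\Lambda_s(\Gamma_\infty)$, jointly in $s$.
\end{theorem}

For symmetrized polynomials, much of the answer does not depend on $\Gamma$. For each $L$\textsuperscript{th} root of unity $\zeta$, define the linear form
\begin{equation}
\mu_\zeta\ =\ \sum_{i:\ \zeta^{k_i}=1}\frac{w_i}{k_i}\,y_i\ \in\ \cA_p.
\end{equation}
We say that the matrices have \textbf{common period} $k$ if some weight is nonzero and $k_i=k$ whenever $w_i\ne0$. In that case we write $\mu=\frac1k\sum_iw_iy_i$.

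\begin{theorem}\label{thm:sym}
Let $P$ be the symmetrization of $p$.
\begin{enumerate}
\item For all periods and weights, the total number of blips is $\sum_\zeta(\rank\mu_\zeta-\rank\mu_\zeta^2)$, where the ranks are those of multiplication on $\cA_p$.
\item Suppose that $\ell\le4$, or that all the $\mu_\zeta$ with $\mu_\zeta^2\ne0$ are equal. Then there are $\sum_\zeta\nu_s^+(\mu_\zeta)$ positive and $\sum_\zeta\nu_s^-(\mu_\zeta)$ negative blips of level $s$.
\item Suppose that there is a common period $k$. Then \textup{(2)} applies, and for $s\ge1$ the list $\Lambda_s$ is deterministic. It consists of $k$ copies of the eigenvalues of $\int c^{s-1}\mu^sfg$ on $U_s(\mu)$, where $c=\sum_u\tau(u)y_u$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:HR}
Let $P$ be the symmetrization of $p$, and suppose that there is a common period $k$.
\begin{enumerate}
\item Suppose that $q=\mu(\partial)p$ is nonzero. Then $(q,\mu)$ satisfies the Hodge--Riemann relations if and only if each blip has order $N^{\ell-d}$ and sign $(-1)^d$ for some integer $d$.
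\item Let $p$ be the volume polynomial of a simple $\ell$-dimensional polytope with $n$ facets, support numbers $w_1,\dots,w_n$ and $h$-vector $(h_d)$, and put $h_{-1}=0$. For $0\le d<\ell/2$ there are $k(h_d-h_{d-1})$ blips of order $N^{\ell-d}$, all of sign $(-1)^d$, and there are no others.
\end{enumerate}
\end{corollary}

We now return to the $\ell$-anticommutator. Put $\beta_{r,d}=\binom rd-\binom r{d-1}$.

\begin{theorem}\label{thm:equal}
Let $1\le r\le\ell$. Suppose that $A_1,\dots,A_r$ have the same period $k$ and the same weight $w\ne0$, and that $A_{r+1},\dots,A_\ell$ are Wigner matrices of weight $0$. Write $\sigma=\sigma_1$. Up to factors $1+\OP(N^{-1/2})$, the blips of $\{A_1,\dots,A_\ell\}$ are as follows.
\begin{enumerate}
\item If $r=\ell$, each $0\le d<\ell/2$ contributes $k\beta_{\ell,d}$ blips at
\begin{equation}
\lambda_d\ =\ (-1)^d\,d!\,(\ell-2d)!\,\sigma^{2d}\Big(\frac wk\Big)^{\ell-2d}N^{\ell-d}.
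\end{equation}
\item If $r<\ell$, each pair $0\le d<r/2$, $0\le j<\ell-r$ contributes $k\beta_{r,d}\binom{\ell-r-1}{j}$ blips at each of
\begin{equation}
\pm\sqrt{(d+j)!\,(d+\ell-r-j)!}\ (r-2d)!\,\sigma^{2d}\Big(\frac wk\Big)^{r-2d}N^{(\ell+r)/2-d}.
\end{equation}
\end{enumerate}
\end{theorem}

For $\ell=2$ and $r=w=1$, this gives the $2k$ blips at $\pm N^{3/2}/k$ observed in \cite{source}. We can also look inside the lower regimes in (1). Let $\cH_{r,d}$ be the space of real functions $f$ on the $d$-element subsets of $\{1,\dots,r\}$ such that $\sum_{I\supset K}f_I=0$ whenever $|K|<d$. For $d\le r/2$ it has dimension $\beta_{r,d}$.

\begin{theorem}\label{thm:fluct}
In Theorem \ref{thm:equal}\textup{(1)}, let $1\le d<\ell/2$. Form the matrix whose $k\times k$ blocks, indexed by $d$-element sets $I,J$, are
\begin{equation}\label{eq:Xi}
\frac1{d!\,\sigma^{2d}}\sum_{u,u'}\Gamma_\infty(uu'),
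\end{equation}
where $u$ and $u'$ run over the orderings of $I$ and $J$. Its compression $\Xi_d$ to $\cH_{\ell,d}\otimes\R^k$ is a nonzero centered Gaussian symmetric matrix. As $\lambda$ runs over the blips of order $N^{\ell-d}$, the numbers $\sqrt N(\lambda/\lambda_d-1)$ converge in law to the eigenvalues of $\Xi_d$, jointly in $d$.
\end{theorem}

Our last theorem extends the coprime setting of \cite{source}. Its final assertion has no counterpart for two matrices, where $T(\Gamma)=M$ for reasons of degree.

\begin{theorem}\label{thm:coprime}
Let $\ell\ge2$, and let $A_i$ be a $k_i$-checkerboard matrix, where $k_1,\dots,k_\ell\ge2$ are pairwise coprime. The blips of $\{A_1,\dots,A_\ell\}$ consist of
\begin{enumerate}
\item $\beta_{\ell,d}$ blips of order $N^{\ell-d}$ and sign $(-1)^d$ for each $0\le d<\ell/2$, and
\item a further $2^{\ell-2}\sum_i(k_i-1)$ blips of each sign, of order $N^{(\ell+1)/2}$.
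\end{enumerate}
If $\ell\ge3$, the joint limit law of the normalized blips of order $N^{(\ell+1)/2}$ has unbounded support. In particular, it is not deterministic.
\end{theorem}

\section{Blips of General Polynomials}\label{sec:general}

In this section we prove Theorem \ref{thm:main}. We first express $P(A)$ exactly in terms of the blip operator. We then use the Jordan structure of that operator to build a flag of subspaces of $\R^N$ that separates the regimes. Throughout, $t=\sqrt N$ and $H=N^{-\ell/2}P(A)$.

\subsection{Preliminaries}

\begin{lemma}\label{lem:form}
In Definition \ref{def:jordan}, $b_s$ is a well-defined nondegenerate symmetric form on $U_s$.
\end{lemma}

\begin{proof}
Symmetry follows from self-adjointness. Every class in $U_s$ has a representative $g\in\ker T^{s+1}$. If $f=f_0+Tf_1$ with $T^sf_0=0$, then $[f,T^sg]=[T^sf_0,g]+[f_1,T^{s+1}g]=0$, so $b_s$ is well defined. If $T^sg$ is orthogonal to $\ker T^{s+1}$, then $T^sg=T^{s+1}h$ for some $h$. Hence $g=(g-Th)+Th\in\cK_{s-1}$.
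\end{proof}

Define $\Phi:\R^N\to\cW$ by $\Phi v=\sum_{|u|\le\ell}y_u\otimes E^\top X_uv$. Its Gram matrix is
\begin{equation}\label{eq:GN}
G_N\ :=\ \Phi\Phi^\top\ =\ G+\frac1t\sum_{|u|,|u'|\le\ell}y_uy_{u'}^\top\otimes\Gamma_N(uu'^*),
\end{equation}
where $\Gamma_N$ is zero on the empty word.

\begin{lemma}\label{lem:exact}
Let $T=T(\Gamma_N)$ and $\Omega=tT(1-tT)^{-1}=\sum_{j=1}^\ell t^jT^j$. For all $v,v'\in\R^N$,
\begin{equation}\label{eq:exact}
v^\top Hv'\ =\ v^\top P(X)v'+[\Phi v,\Omega\Phi v'].
\end{equation}
\end{lemma}

\begin{proof}
We work on $\cV\otimes\R^N$ and write $E$ for $1\otimes E$. All the inverses below are finite geometric series. Let $Y=\sum_iy_i\otimes X_i$ and $R=(1-Y)^{-1}=\sum_uy_u\otimes X_u$. Then $R$ is self-adjoint, $\Phi v=E^\top R(1\otimes v)$, and $E^\top RE=C+\Gamma_N/t$. Since $A_i/t=X_i+tEM_iE^\top$ and $\langle1,y_u\rangle=\int y_u$, we have
\[
v^\top Hv'=\big\langle1\otimes v,(1-Y-tEME^\top)^{-1}(1\otimes v')\big\rangle,\qquad v^\top P(X)v'=\langle1\otimes v,R(1\otimes v')\rangle.
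\]
Expanding in powers of $M$ gives
\[
(1-Y-tEME^\top)^{-1}\ =\ R+RE\;tM(1-tCM-\Gamma_NM)^{-1}\,E^\top R.
\]
Now $1-tCM-\Gamma_NM=(1-tT)(1-\Gamma_NM)$. The operator between $RE$ and $E^\top R$ is therefore $tM(1-\Gamma_NM)^{-1}(1-tT)^{-1}=C^{-1}\Omega$, which proves \eqref{eq:exact}.
\end{proof}

This identity explains why the noise can matter at leading order. The error $\Gamma_N/t$ in $E^\top RE$ is multiplied by a mean of size $t$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sub:proof}
Let $\cS^\circ\subset\cS$ be the set on which every power of $T(\Gamma)$ has its maximal rank. Its complement is a proper algebraic subset, and the Jordan type of $T$ is constant on $\cS^\circ$. This is the generic Jordan type in the statement.

For $\Gamma\in\cS^\circ$ and $s\ge0$, let $\cP_s$ be the Euclidean orthogonal complement of $\ker T^{s+1}\cap\cK_{s-1}$ in $\ker T^{s+1}$. Then
\begin{equation}
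\cK_s\ =\ \im T\oplus\cP_0\oplus\dots\oplus\cP_s,\qquad\cK_\ell=\cW.
\end{equation}
Define a linear operator $D$ on $\cW$ as follows: it vanishes on every $\cP_s$, and it sends $f\in\im T$ to the shortest solution $h$ of $Th=f$. The dimensions of all the kernels, images, sums and intersections used here depend only on the Jordan type. Thus these subspaces, the operator $D$ and the lists $\Lambda_s$ are continuous on $\cS^\circ$. By Lemma \ref{lem:form}, no entry of $\Lambda_s$ is zero.

By Lemma \ref{lem:clt}, $\Gamma_\infty\in\cS^\circ$ almost surely. Given $\varepsilon>0$, there are therefore a compact subset of $\cS^\circ$ and a constant such that, for all large $N$ and with probability at least $1-\varepsilon$, the subset contains $\Gamma_N$ and the constant bounds every $\|X_i\|$. We work on this event, with $\Gamma=\Gamma_N$. The implied constants below are uniform on it. By \eqref{eq:GN}, $G_N=G+O(1/t)$, so $\Phi$ is bounded and surjective for large $N$.

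The operator $\Omega$ need not be small on $\cK_s$, but it is small on a nearby subspace. Put $\cK_s'=(1-D/t)\cK_s$, so that $\cK_s'=\cK_{s-1}'\oplus\cP_s$. For $f\in\im T$ we have
\begin{equation}
(1-D/t)f\ =\ -t^{-1}(1-tT)Df,\qquad\text{and hence}\qquad\Omega(1-D/t)f\ =\ -f.
\end{equation}
For $f\in\cP_j$ we have $(1-D/t)f=f$ and $\Omega f=\sum_{i=1}^jt^iT^if$. It follows that
\begin{equation}\label{eq:small}
|\Omega f|\ =\ O(t^s|f|)\qquad\text{for }f\in\cK_s',\ s\ge0.
\end{equation}
Let $F_s=\Phi^{-1}(\cK_s')$, so that $F_0\subset\dots\subset F_\ell=\R^N$. By \eqref{eq:exact} and \eqref{eq:small},
\begin{equation}\label{eq:flag}
\|Hv\|\ =\ O(t^s\|v\|)\qquad\text{for }v\in F_s.
\end{equation}

For $s\ge1$ we now compute the compression of $H$ to $Z_s=F_s\cap F_{s-1}^\perp$. Given $f\in\cP_s$, let $v_f=\Phi^\top G_N^{-1}f$ be its shortest preimage under $\Phi$, and let $z_f$ be the projection of $v_f$ onto $F_{s-1}^\perp$. The map $f\mapsto z_f$ is an isomorphism from $\cP_s$ to $Z_s$, and $z_f$ is the shortest vector that $\Phi$ sends into $f+\cK_{s-1}'$. Therefore
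\begin{equation}\label{eq:norm}
\|z_f\|^2\ =\ \min_{h\in f+\cK_{s-1}'}h^\top G_N^{-1}h\ =\ \operatorname{dist}(f,\cK_{s-1})^2+O(|f|^2/t).
\end{equation}
The distance is the quotient norm of $f$ in $U_s$, and it is comparable to $|f|$ by compactness. Moreover, $\Phi z_f-f$ lies in $\cK_{s-1}'$ and has norm $O(|f|)$. Since $\Omega$ is self-adjoint for $[\cdot,\cdot]$, equations \eqref{eq:exact} and \eqref{eq:small} give
\begin{equation}\label{eq:quad}
z_f^\top Hz_f\ =\ [f,\Omega f]+O(t^{s-1}|f|^2)\ =\ t^sb_s(f,f)+O(t^{s-1}|f|^2).
\end{equation}
By \eqref{eq:norm}, \eqref{eq:quad} and the min-max principle, the compression has the eigenvalues $t^s(\theta+O(1/t))$ with $\theta\in\Lambda_s(\Gamma_N)$. These $\theta$ are bounded away from zero, again by compactness.

Together with \eqref{eq:flag}, this verifies the hypotheses of Lemma \ref{lem:flag}. The spectrum of $H$ therefore consists of the numbers $t^s(\theta+O(1/t))$, for $s\ge1$ and $\theta\in\Lambda_s(\Gamma_N)$, and of eigenvalues that are $O(1)$. As $\varepsilon$ was arbitrary, this proves the description of the spectrum. The convergence in law follows from Lemma \ref{lem:clt} and the continuous mapping theorem.\qed

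\section{Blips of Symmetrized Polynomials}

Let $P$ be the symmetrization of $p$. The functional of Definition \ref{def:T} does not depend on the order of the letters, so $\cV=\cA_p$. The operators $M$, $\Gamma$ and $T$ are then $L\times L$ matrices over this commutative algebra, and $C$ is multiplication by the unit $c$.

The vector $(\zeta^a)_{a\bmod L}$ is an eigenvector of $M_i$, with eigenvalue $w_i/k_i$ if $\zeta^{k_i}=1$ and $0$ otherwise. Since $\mu_\zeta=\mu_{\bar\zeta}$, there is a real orthonormal basis of $\R^L$ in which $M=\operatorname{diag}(\mu_\zeta)$.

\subsection{Jordan Type of the Blip Operator}

\begin{lemma}\label{lem:rank}
Let $\Gamma'=\Gamma(1-M\Gamma)^{-1}$. For every $\Gamma\in\cS$ we have $\rank T=\rank M$, and
\begin{equation}\label{eq:rank}
\rank T^j\ =\ \rank\big(M(M+M\Gamma'M)^{j-2}M\big)\qquad\text{for }j\ge2.
\end{equation}
The matrix on the right is $M^j$ plus a sum of terms
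\begin{equation}\label{eq:terms}
M^{a_0}\Gamma'M^{a_1}\cdots\Gamma'M^{a_m},\qquad m\ge1,\quad a_0,\dots,a_m\ge2,\quad a_0+\dots+a_m=j+m.
\end{equation}
\end{lemma}

\begin{proof}
We have $T=cM'$, where
\[
M'\ =\ M(1-\Gamma M)^{-1}\ =\ (1-M\Gamma)^{-1}M\ =\ M+M\Gamma'M.
\]
The central unit $c$ does not affect the rank of any power. For $j\ge2$,
\[
M'^j\ =\ (1-M\Gamma)^{-1}\,MM'^{j-2}M\,(1-\Gamma M)^{-1},
\]
and the outer factors are invertible. Expanding $MM'^{j-2}M$ gives \eqref{eq:terms}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
The number of Jordan blocks of size at least $2$ is $\rank T-\rank T^2$. By Lemma \ref{lem:rank} it equals $\rank M-\rank M^2$, which proves (1).

For (2), we claim that $\rank T^j=\rank M^j$ for all $j$ and all $\Gamma$. Each term \eqref{eq:terms} raises the degree by at least $5$, so it vanishes if $\ell\le4$. Under the other hypothesis, there are a linear form $\alpha$ and a real projection $\Pi$ such that $M^a=\alpha^a\Pi$ for all $a\ge2$. The matrix in \eqref{eq:rank} then has the form $\alpha^j(\Pi+\alpha\Pi B\Pi)=M^j(1+\alpha B\Pi)$ for some matrix $B$ over $\cA_p$. The last factor is invertible, and the claim follows.

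Thus $\cS^\circ=\cS$. This space is connected, and the entries of $\Lambda_s$ are continuous and nonzero on it, so their signs can be read off at $\Gamma=0$. There $T=cM$, and $b_s$ is the direct sum of the forms $\int c^{s-1}\mu_\zeta^sfg$ on the spaces $U_s(\mu_\zeta)$. Replace $c$ by the unit $c_\epsilon=1+\epsilon(c-1)$, where $0\le\epsilon\le1$. The forms stay nondegenerate, by Lemma \ref{lem:form} applied to the operator $c_\epsilon\mu_\zeta$ and the form $\int c_\epsilon^{-1}fg$. Their signatures are therefore those at $\epsilon=0$, which proves (2).

In (3) we have $M=\mu\Pi$ with $\Pi$ an orthogonal projection of rank $k$, and so $T=cM(1+\mu\Pi\Gamma'\Pi)$. The last factor is invertible and commutes with $M$. Hence $\im T=\im M$ and $\ker T^j=\ker M^j$ for all $j$. For $s\ge1$, it follows that $U_s=U_s(\mu)\otimes\im\Pi$ as a Euclidean space. If $g\in\ker M^{s+1}$, then $T^sg=c^s\mu^s\Pi g$, so $b_s(f,g)=\langle f,c^{s-1}\mu^s\Pi g\rangle$, as required.
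\end{proof}

\subsection{Blips and the Hodge--Riemann Relations}
We use the following standard reformulation of the relations.

\begin{lemma}\label{lem:HR}
Let $q$ be a nonzero form of degree $e$. The pair $(q,\mu)$ satisfies the Hodge--Riemann relations if and only if, whenever $j\ge0$ and the quotient $U_j(\mu)$ of $\cA_q$ is nonzero, we have $j=e-2d$ for an integer $d$ and $(-1)^db_j$ is positive definite. In that case $\dim U_{e-2d}(\mu)=\dim(\cA_q)_d-\dim(\cA_q)_{d-1}$ for $0\le d\le e/2$.
\end{lemma}

\begin{proof}
Choose a basis of $\cA_q$ made of homogeneous Jordan strings $f,\mu f,\dots,\mu^jf$. Call a string centered if it runs from some degree $d$ to the degree $e-d$. Suppose that all the strings are centered. Then the kernel of $\mu^{e-2d+1}$ in degree $d$ is spanned by the first vectors of the strings that start in degree $d$, and it maps isomorphically onto $U_{e-2d}(\mu)$. The two conditions then coincide, and the dimension formula holds.

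It remains to see that each condition forces the strings to be centered. The form $b_j$ pairs degree $a$ only with degree $e-j-a$. If it is definite, every string of length $j+1$ therefore starts in degree $(e-j)/2$. On the other hand, the Hodge--Riemann relations make $\mu^{e-2d}:(\cA_q)_d\to(\cA_q)_{e-d}$ injective, and hence bijective, since these spaces are dual. For a string from degree $a$ to degree $b$, injectivity excludes $a+b<e$ and surjectivity excludes $a+b>e$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:HR}]
By Theorem \ref{thm:sym}, there are $k\nu_s^+(\mu)$ positive and $k\nu_s^-(\mu)$ negative blips of level $s$. A blip has level $\ell-2d$ exactly when its order is $N^{\ell-d}$.

For (1), note that $\cA_q=\cA_p/\ker\mu$, with the functional $f\mapsto\int\mu f$. For $s\ge0$, the space $\cK_s$ of $\cA_p$ contains $\ker\mu$ and maps onto the space $\cK_{s-1}$ of $\cA_q$. For $s\ge1$, the quotient map therefore identifies $(U_s,b_s)$ for $p$ with $(U_{s-1},b_{s-1})$ for $q$. Now apply Lemma \ref{lem:HR} with $e=\ell-1$.

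In (2), $p$ is the form of degree $\ell$ that gives the volume of the polytope when its support numbers are varied slightly. By McMullen's theorem \cite{McM}, in the formulation of Timorin \cite{Tim}, $\dim(\cA_p)_d=h_d$ and $(p,\sum_iw_iy_i)$ satisfies the Hodge--Riemann relations. Apply Lemma \ref{lem:HR} to $p$.
\end{proof}

\section{Blips of the $\ell$-Anticommutator}

In this section $p=x_1\cdots x_\ell$. The algebra $\cA_p=\R[y_1,\dots,y_\ell]/(y_1^2,\dots,y_\ell^2)$ has the basis $y_I=\prod_{i\in I}y_i$, and $\int$ extracts the coefficient of $y_1\cdots y_\ell$. Only words without repeated letters have $y_u\ne0$. If $u$ and $u'$ are two such words, then $uu'^*$ has a non-crossing pairing of equal letters only when $u=u'$, and it then has exactly one. Hence $c=1$, and in the basis $y_I$,
\begin{equation}\label{eq:Gdiag}
G\ =\ \operatorname{diag}\Big(|I|!\prod_{i\in I}\sigma_i^2\Big)\otimes I_L.
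\end{equation}

\subsection{Blips for Equal Periods}
Let $\alpha=y_1+\dots+y_r$, and identify $f\in\cH_{r,d}$ with $\sum_If_Iy_I$. For the dot product in the basis $y_I$, multiplication by $\alpha$ and its adjoint generate a representation of $\mathfrak{sl}_2$ \cite{Pro}. This gives the classical orthogonal decomposition
\begin{equation}\label{eq:sl2}
\R[y_1,\dots,y_r]/(y_1^2,\dots,y_r^2)\ =\ \bigoplus_{0\le d\le r/2}\ \bigoplus_{i=0}^{r-2d}\alpha^i\cH_{r,d},
\end{equation}
in which $\alpha^{r-2d}$ is injective on $\cH_{r,d}$ and $\alpha^{r-2d+1}\cH_{r,d}=0$. For $f,g\in\cH_{r,d}$, inclusion-exclusion gives
\[
\sum_{I\cap J=\emptyset}f_Ig_J\ =\ \sum_K(-1)^{|K|}\sum_{I\supset K}f_I\sum_{J\supset K}g_J\ =\ (-1)^df^\top g,
\]
and therefore
\begin{equation}\label{eq:kneser}
\alpha^{r-2d}fg\ =\ (-1)^d(r-2d)!\,(f^\top g)\,y_1\cdots y_r.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:equal}]
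We apply Theorems \ref{thm:main} and \ref{thm:sym}(3) with $\mu=(w/k)\alpha$. The algebra $\cA_p$ is the direct sum of the spaces $\alpha^i\cH_{r,d}\,y_J$ with $J\subset\{r+1,\dots,\ell\}$. By \eqref{eq:Gdiag}, $G$ is a scalar on each of them, so they are also orthogonal for the norm \eqref{eq:G}. Thus $U_s(\mu)=0$ unless $s=r-2d$, and $U_{r-2d}(\mu)$ is isometric to $\bigoplus_J\cH_{r,d}\,y_J$, where
\[
|fy_J|^2\ =\ \frac{f^\top f}{(d+|J|)!\,\sigma^{2d}}.
\]
Let $J^c$ be the complement of $J$ in $\{r+1,\dots,\ell\}$. The form $b_{r-2d}$ pairs the summand $J$ only with the summand $J^c$, and by \eqref{eq:kneser},
\begin{equation}\label{eq:kappa}
b_{r-2d}(fy_J,gy_{J^c})\ =\ \kappa\,f^\top g,\qquad\kappa=(-1)^d(r-2d)!\,(w/k)^{r-2d}.
\end{equation}
If $r=\ell$, then $J=J^c=\emptyset$, and the only eigenvalue is $\kappa\,d!\,\sigma^{2d}$, with multiplicity $\beta_{\ell,d}$. If $r<\ell$, each unordered pair $\{J,J^c\}$ gives the two eigenvalues $\pm\kappa\sigma^{2d}\sqrt{(d+|J|)!\,(d+|J^c|)!}$, each with multiplicity $\beta_{r,d}$. We index the pair by its member $J$ that does not contain $\ell$. There are $\binom{\ell-r-1}{j}$ such sets of size $j$.
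\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fluct}]
We sharpen the estimates of Section \ref{sub:proof}, working on the same event. Put $s=\ell-2d$ and $\eta=d!\,\sigma^{2d}$. By the proofs of Theorems \ref{thm:sym}(3) and \ref{thm:equal}, the space $\cP_s$ equals $\cH_{\ell,d}\otimes\R^k$, it is orthogonal to $\cK_{s-1}$, and $G$ acts on it as the scalar $\eta$. Also $Z_{s+1}=0$. By the second assertion of Lemma \ref{lem:flag}, it suffices to find the eigenvalues of the compression of $H$ to $Z_s$ up to $O(t^{s-2})$.

Let $f\in\cP_s$ with $|f|=1$. For a unit vector $v\in F_{s-1}$, the vector $\Phi v$ lies within $O(1/t)$ of $\cK_{s-1}$, so $v_f^\top v=f^\top G_N^{-1}\Phi v=O(1/t)$. Thus $v_f-z_f$, which lies in $F_{s-1}$, has norm $O(1/t)$. By \eqref{eq:flag},
\begin{equation}\label{eq:second}
\|z_f\|^2=f^\top G_N^{-1}f+O(t^{-2}),\qquad z_f^\top Hz_f=v_f^\top Hv_f+O(t^{s-2}).
\end{equation}
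Define $\Xi_{d,N}$ like $\Xi_d$, with $\Gamma_N$ in place of $\Gamma_\infty$. Inverting \eqref{eq:GN} to first order gives
\begin{equation}\label{eq:inv}
f^\top G_N^{-1}f\ =\ \eta^{-1}f^\top(1-\Xi_{d,N}/t)f+O(t^{-2}).
\end{equation}

Next, $v_f^\top Hv_f=v_f^\top P(X)v_f+\sum_{j=1}^st^j\langle f,T^jf\rangle$. The term $j=s$ is $t^s\kappa f^\top f$, by \eqref{eq:kappa}. Suppose that $s\ge2$. Since $T=\mu(1+\mu\Gamma')$, the operator $T^{s-1}$ is $\mu^{s-1}$ plus terms of degree at least $s+1$. Only terms of degree exactly $s$ can pair $f$ with itself, so the term $j=s-1$ vanishes. The remaining terms, including $v_f^\top P(X)v_f$, are $O(t^{s-2})$. Suppose instead that $s=1$, so that $\ell$ is odd. We have $v_f=\eta^{-1}\Phi^\top f+O(1/t)$, and $f^\top\Phi P(X)\Phi^\top f$ is a combination of entries of matrices $E^\top X_uE$ with $|u|=\ell+2d$. This length is odd, so $\tau(u)=0$ and the entries are $O(1/t)$. In both cases,
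\begin{equation}\label{eq:third}
v_f^\top Hv_f\ =\ t^s\kappa\,f^\top f+O(t^{s-2}).
\end{equation}

By \eqref{eq:second}--\eqref{eq:third} and the min-max principle, the blips of level $s$ are $\lambda_d(1+\xi/t+O(t^{-2}))$, where $\xi$ runs over the eigenvalues of $\Xi_{d,N}$. Lemma \ref{lem:clt} gives the joint convergence. It also shows that $\Xi_d$ is centered, since the words in \eqref{eq:Xi} have even length.

Finally, take $h\in\cH_{\ell,d}$ with $h_I\ne0$, an ordering $u$ of $I$, and a coordinate vector $e_a\in\R^k$. The triple $(uu^*,a,a)$ is admissible, and $\Gamma_\infty(uu^*)_{aa}$ has coefficient $h_I^2/\eta$ in $(h\otimes e_a)^\top\Xi_d(h\otimes e_a)$. This is therefore a nonzero linear functional on $\cS$, and it has positive variance.
\end{proof}

\subsection{Blips for Unequal Periods}

\begin{proof}[Proof of Theorem \ref{thm:coprime}]
We have $\mu_1=\sum_iy_i/k_i$. For each $i$, there are $k_i-1$ roots $\zeta$ with $\mu_\zeta=y_i/k_i$, and all the other $\mu_\zeta$ vanish. Since $y_i^2=0$, Theorem \ref{thm:sym}(2) applies. The automorphism $y_i\mapsto k_iy_i$ multiplies $\int$ by a positive number, so it preserves the counts $\nu_s^\pm$. These counts were found in the proof of Theorem \ref{thm:equal}. The case $r=\ell$ shows that $\mu_1$ contributes the blips in (1). The case $r=1$ shows that each $y_i/k_i$ contributes $2^{\ell-2}$ blips of level $1$ of each sign, which gives (2).

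Now let $\ell\ge3$. The list $\Lambda_1$ is continuous on $\cS^\circ=\cS$, and $\Gamma_\infty$ has full support. It therefore suffices to show that $\Lambda_1$ is unbounded on $\cS$. By the Chinese remainder theorem, $\R^L=\bigotimes_i\R^{k_i}$, and $k_iM_i$ projects onto the tensors that are constant in every factor except the $i$\textsuperscript{th}. Let $\mathbf 1$ denote the positive constant unit vector in any factor. Choose unit vectors $\xi_i\in\R^{k_i}$ orthogonal to $\mathbf 1$ for $i=1,2$, and put $e=\xi_1\otimes\mathbf 1$ and $e'=\mathbf 1\otimes\xi_2$. Let $Q_k$ be the $k\times k$ matrix with zeros on the diagonal and ones elsewhere, and set
\begin{equation}\label{eq:B}
B\ =\ (ee'^\top+e'e^\top)\otimes Q_{k_3}\otimes\dots\otimes Q_{k_\ell}.
\end{equation}
For the word $u=3\,4\cdots\ell$ and a real number $\gamma$, put $\Gamma(u)=\Gamma(u^*)=\gamma B$, and let $\Gamma$ vanish on all other words. If $B_{ab}\ne0$, then $a\not\equiv b\pmod{k_i}$ for every $i\ge3$. We can pass from $a$ to $b$ by changing these residues one at a time, adjusting the first two residues at the first step. Hence $\Gamma\in\cS$.

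Let $\hat e$ and $\hat e'$ be the tensor products of $e$ and $e'$ with $\mathbf 1\otimes\dots\otimes\mathbf 1$. Then $M_iBM_j=0$ unless $\{i,j\}=\{1,2\}$, and $M_1BM_2$ is a positive multiple of $\hat e\hat e'^\top$. Terms of degree greater than $\ell$ vanish, so
\[
T\ =\ M+M\Gamma M\ =\ M+\gamma'\,y_1\cdots y_\ell\otimes(\hat e\hat e'^\top+\hat e'\hat e^\top),
\]
where $\gamma'$ is a fixed positive multiple of $\gamma$. The vectors $f=1\otimes\hat e$ and $g=1\otimes\hat e'$ lie in $\ker T^2$, have norm $1$, and satisfy $b_1(f,g)=\gamma'$. Some entry of $\Lambda_1(\Gamma)$ thus has absolute value at least $|\gamma'|$, and $\gamma$ is arbitrary.
\end{proof}

When the periods are neither equal nor pairwise coprime, the noise can move blips from one order to another. The next example shows that the bound $\ell\le4$ in Theorem \ref{thm:sym}(2) is sharp.

\begin{example}\label{ex}
Consider the $5$-anticommutator of checkerboard matrices of weight $1$ and periods $2,2,3,3,5$. The only $\mu_\zeta$ with nonzero square are $\mu_1$, the form $(y_1+y_2)/2$ for $\zeta=-1$, and the form $(y_3+y_4)/3$ for the two primitive cube roots of unity. Only $\mu_1$ has a nonzero cube. By \eqref{eq:sl2}, the ranks of $M^3,M^4,M^5$ are $7,2,1$. The formula of Theorem \ref{thm:sym}(2) would thus give $7-2\cdot2+1=4$ blips of level $3$.

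By Lemma \ref{lem:rank}, $T^4$ and $T^5$ still have ranks $2$ and $1$, because the terms \eqref{eq:terms} then have degree at least $6$. However, $T^3$ has the rank of
\[
M^3+M^2\Gamma'M^2\ =\ M^3+y_1\cdots y_5\otimes B'
\]
for a real symmetric matrix $B'$. Let $B''$ be obtained from $B'$ by deleting the row and column $\zeta=1$. Multiplication by $\mu_1^3$ is injective in degree $0$ and maps degree $2$ onto degree $5$, so $\rank T^3=7+\rank B''$. The only entries of $B''$ that can be nonzero join $\zeta=-1$ to the two cube roots. They are nonzero multiples of the corresponding entries of $\Gamma(5)$, which do not all vanish for the matrix \eqref{eq:B} on $\R^2\otimes\R^3\otimes\R^5$. Generically, then, $\rank B''=2$. By Theorem \ref{thm:main}, the true number of blips of order $N^4$ is $9-2\cdot2+1=6$.
\end{example}

For any given periods, Theorem \ref{thm:main} reduces the numbers $\nu_s$ to a finite rank computation, and Theorem \ref{thm:sym}(1) gives their sum. We have not found a closed formula for them in general.

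\begin{question}
Is there a combinatorial formula for the numbers $\nu_s$ of the $\ell$-anticommutator with arbitrary periods when $\ell\ge5$?
\end{question}

\appendix

\section{Separation of the Regimes}

We use the following bound of Li and Li \cite{LL}. Suppose that a symmetric $2\times2$ block matrix has off-diagonal block $B$, and that the spectra of its diagonal blocks are at distance $\delta>0$. Then replacing the off-diagonal blocks by zero moves each ordered eigenvalue by at most $\|B\|^2/\delta$. For related results on matrices with blocks of different scales, see \cite{UB}.

\begin{lemma}\label{lem:flag}
Let $F_0\subset\dots\subset F_\ell=\R^N$ be subspaces, let $H$ be symmetric, and for $s\ge1$ let $H_s$ be the compression of $H$ to $Z_s=F_s\cap F_{s-1}^\perp$. Suppose that $\|Hv\|\le Kt^s\|v\|$ for all $s\ge0$ and $v\in F_s$, and that all eigenvalues of each $H_s$ have absolute value at least $t^s/K$. For large $t$, the spectrum of $H$ consists of $\dim F_0$ eigenvalues that are $O(1)$ and, for each $s\ge1$, the eigenvalues of $H_s$ up to errors $O(t^{s-1})$. If $Z_{s+1}=0$, these errors are $O(t^{s-2})$. The constants and the threshold for $t$ depend only on $K$ and $\ell$.
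\end{lemma}

\begin{proof}
Fix $s\ge1$. Let $H'$ and $H''$ be the compressions of $H$ to $F_s^\perp$ and $F_{s-1}$.

Suppose that $F_s^\perp\ne0$, and let $s'>s$ be the least index with $Z_{s'}\ne0$. The block of $H$ between $Z_i$ and $Z_j$ has norm at most $Kt^{\min(i,j)}$. If $\Delta$ acts as $t^{j/2}$ on $Z_j$, then the diagonal blocks of $\Delta^{-1}H'\Delta^{-1}$ have inverses of norm at most $K$, and its other blocks are $O(t^{-1/2})$. Hence $\|H'^{-1}\|=O(t^{-s'})$. The other blocks of $H$ for the splitting $F_s^\perp\oplus F_s$ are $O(t^s)$. Decoupling these two spaces therefore moves the eigenvalues by $O(t^{2s-s'})$. If $F_s^\perp=0$, this step is unnecessary.

Within $F_s$, the matrix $H''$ and the block between $Z_s$ and $F_{s-1}$ are $O(t^{s-1})$. Decoupling these two spaces moves the eigenvalues by $O(t^{2s-2}/t^s)=O(t^{s-2})$.

The spectrum of $H$ is thus that of $H'\oplus H_s\oplus H''$ up to $O(t^{s-1})$, and up to $O(t^{s-2})$ if $Z_{s+1}=0$. This locates $\dim Z_s$ eigenvalues of order $t^s$. The case $s=1$ also gives $\dim F_0$ eigenvalues that are $O(1)$. For large $t$ these groups are disjoint, and together they contain $N$ eigenvalues.
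\end{proof}

\section{Convergence of the Compressed Noise}\label{app:clt}

The proof below is the usual counting of walks. The point that matters for Theorem \ref{thm:main} is that the limit is nondegenerate on a space that already contains every $\Gamma_N$.

\begin{lemma}\label{lem:clt}
We have $\|X_i\|=\OP(1)$ and $\Gamma_N\in\cS$. The family $\Gamma_N$ converges in law to a Gaussian vector $\Gamma_\infty$ whose covariance is nondegenerate on $\cS$. If $|u|$ is even, then $\E\,\Gamma_\infty(u)=0$.
\end{lemma}

\begin{proof}
A centered Wigner matrix $W$ has norm $\OP(\sqrt N)$ \cite{BY}. A centered checkerboard matrix is obtained from such a $W$ by subtracting its diagonal blocks over the residue classes, so its norm is at most $2\|W\|$. This proves the first claim.

Let $u=i_1\cdots i_r$. Give the $j$\textsuperscript{th} step of a walk $\pi=(x_0,\dots,x_r)$ in $\{1,\dots,N\}$ the color $i_j$, and let $a_\pi$ be the product of the entries $(A_{i_j}-\E A_{i_j})_{x_{j-1}x_j}$. Then
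\begin{equation}
S(u,a,b)\ :=\ \sqrt N\,(E^\top X_uE)_{ab}\ =\ LN^{-(r+1)/2}\sum_{\pi:\ x_0\equiv a,\ x_r\equiv b\ (\mathrm{mod}\ L)}a_\pi.
\end{equation}
Consider the joint cumulant of $m$ such variables whose words have total length $r$. It equals $L^mN^{-(r+m)/2}$ times a sum of joint cumulants of $a_{\pi_1},\dots,a_{\pi_m}$. By independence and centering, a term vanishes unless the union of the walks is connected and every colored edge is traversed at least twice in total. Such a union has at most $r/2+1$ vertices. Each term depends only on the coincidences among the vertices and on their residues modulo $L$. The sum is therefore a polynomial in $N$ of degree at most $r/2+1$. It follows that the cumulants with $m\ge3$ tend to zero and that the covariances converge.

Now take $m=1$. If $r$ is odd, then $\tau(u)=0$ and the degree is at most $(r+1)/2$, so the mean converges. If $r$ is even, a contributing walk with $r/2+1$ vertices traverses each edge of a tree exactly twice, with the same color both times. Such a walk is closed, and its shape corresponds to a non-crossing pairing of equal letters of $u$. There are $N/L$ choices for its first vertex, and $\sigma_i^2N+O(1)$ choices for each new vertex reached by a random entry of color $i$. Hence
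\[
\E\,S(u,a,b)\ =\ \sqrt N\,\tau(u)\delta_{ab}+O(N^{-1/2}).
\]
All the cumulants of $\Gamma_N$ thus converge to those of a Gaussian vector, which is centered on words of even length. The method of moments gives the convergence in law.

Clearly $\Gamma_N(u^*)=\Gamma_N(u)^\top$. If $(u,a,b)$ is not admissible, then $S(u,a,b)=0$ for every $N$, and the computation of the mean forces $\tau(u)\delta_{ab}=0$. Hence $\Gamma_N\in\cS$.

To prove nondegeneracy, let $0\ne\gamma\in\cS$ and $S=\sum_{u,a,b}\gamma(u)_{ab}S(u,a,b)$. Let $r$ be the greatest length of a word with $\gamma(u)\ne0$. Let $S'$ be the part of $S$ that comes from walks of length $r$ with $r+1$ distinct vertices, so that $\E S'=0$. If $\pi$ is such a walk and $\pi'$ has length at most $r$, then $\E[a_\pi a_{\pi'}]=0$ unless $\pi'$ uses all $r$ colored edges of $\pi$. In that case $\pi'$ is $\pi$ or its reversal, and these two have the same coefficient $\gamma_\pi$ in $S$. Therefore
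\[
\E[SS']\ =\ \E[S'^2]\ =\ 2L^2N^{-r-1}\sum_\pi\gamma_\pi^2,
\]
where the sum is over the colored walks with $r+1$ distinct vertices that avoid the constant entries of the checkerboard matrices. An admissible triple with $|u|=r$ and $\gamma(u)_{ab}\ne0$ supplies at least $(N/L-r)^{r+1}$ such walks for large $N$. By the Cauchy--Schwarz inequality, $\operatorname{Var}S\ge\E[S'^2]$, and this is bounded away from zero. Every nonzero linear functional on $\cS$ thus has positive variance under the limit law.
\end{proof}

\end{document}
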